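# Exact Minimax Risk and Prediction Interval Length in Semi-Functional Partial Linear Regression with Gaussian Curves and a Lipschitz Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic minimax risk, including its constant, in the semi-functional partial linear model when the curve is an infinite dimensional Gaussian element and the nonparametric component is bounded and $L$-Lipschitz. We assume geometrically β-mixing covariates, bounded scalar covariates with a Lipschitz conditional mean, and i.i.d. errors with a regular symmetric unimodal density. The covariance eigenvalues satisfy a regularity condition that admits polynomial and exponential decay. The minimax integrated squared error is $(1+o(1))L^2r_n$, where $r_n$ is given by an explicit entropy maximization. For Brownian curves, $r_n\sim c_B(\log n)^{-3}$ with $c_B\approx1.205$. We also find the exact leading term of the minimax excess length of a prediction set with marginal coverage $1-\alpha$. One split conformal procedure attains both limits. It uses a growing number of empirical principal components and needs no eigengap. The upper bound counts eigenvalues of a harmonic oscillator, and the lower bound turns a Gaussian random field into a Lipschitz function without first-order loss. The procedure is not claimed to be computationally efficient.

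**Keywords:** conformal prediction; semi-functional partial linear regression; exact minimax constant; Lipschitz functional; Gaussian measure; functional principal components; β-mixing

**MSC:** 62G08; 62G15; 62C20; 62R10; 60G15

## 1. Introduction

The semi-functional partial linear model (SFPLM) of [1,2] explains a scalar response by a vector $X_i\in\mathbb R^p$ and a curve $W_i$ in a separable Hilbert space $\mathcal H$:

$$Y_i=X_i^\top\beta_0+m(W_i)+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

The operator $m$ is usually estimated by kernel smoothing on a few functional principal component (FPC) scores [3]. Allohibi [4] builds split conformal intervals on this estimator under β-mixing. That analysis assumes that $m$ depends on a fixed number $q$ of population scores. It leaves open a growing $q$ and the use of estimated eigenfunctions.

Marginal coverage under mixing holds whether or not the estimator is accurate [5,6]. Accuracy governs the length of the interval, which under symmetric errors responds to the squared estimation error [7]. We therefore ask how short a valid interval can be when $m$ depends on the whole curve, and how many components are needed to reach that length.

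Rates in functional regression are known to be slower than any power of $n$ [8,9]. For Lipschitz maps of a Gaussian input, Hermite approximation is studied in [10]. The minimax bounds of [11] give the logarithm of the risk up to constants for exponential spectra, and leave open the constant in the exponent and the polynomial case. Isotropic log-concave designs are treated in [12], and Liu [13] recently obtained sharp minimax rates under product measures. We claim no novelty for orders of magnitude.

Exact constants are known for ellipsoids [14], including ellipsoids of functions of infinitely many variables [15], and for Hölder classes under supremum loss [16]. A Lipschitz class under squared loss belongs to neither setting. To the best of our knowledge, its exact asymptotic risk has not been found for any infinite dimensional Gaussian design.

Our principal result supplies it. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $W$, put $s(N)=(N+1)\log(N+1)-N\log N$, and define

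$$S(\Lambda)=\sup\Big\{\sum_k s(N_k):\ N_k\ge0,\ \sum_k\frac{N_k(N_k+1)}{\lambda_k}\le\Lambda\Big\}.\tag{2}$$

Define $\Lambda_n$ and $r_n$ by

$$\Lambda_ne^{S(\Lambda_n)}=n,\qquad r_n=1/\Lambda_n.\tag{3}$$

For Gaussian curves, and under the other assumptions of Section 2, the contributions are as follows.

(i) The minimax integrated squared error over bounded $L$-Lipschitz operators is $(1+o(1))L^2r_n$.

(ii) Let $f$ be the error density and $[-z,z]$ its central interval of mass $1-\alpha$. The minimax expected length of a valid prediction set is $2z+(1+o(1))L^2r_n|f'(z)|/f(z)$.

(iii) Both limits are attained by one procedure that does not know the covariance, the error law, the mixing rate or the exact value of $L$.

(iv) We evaluate $r_n$ for polynomial and geometric spectra. If $\lambda_k\sim c_\lambda k^{-\tau}$, a rate optimal rule based on the first $q$ population scores needs $q$ at least of order $(\log n)^{1+1/\tau}$.

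Section 2 gives the assumptions and Section 3 the procedure. The results are stated in Section 4 and proved in Section 5. Sections 6 and 7 discuss them and conclude.

## 2. Model, Notation and Assumptions

### 2.1. Notation

We observe $n$ triples from (1) and predict $Y_{n+1}$ from $(X_{n+1},W_{n+1})$. The law of $W_i$ is $\mu$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Lipschitz constants refer to the norm of $\mathcal H$ or to the Euclidean norm $|\cdot|$. For a subset of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure. The mixing coefficient $\beta(k)$ is the total variation distance between the joint law of the past and the future at lag $k$ and the product of their laws. Constants $c,C>0$ may change from line to line and do not depend on $n$, $\beta_0$ or $m$.

### 2.2. Assumptions

Fix $0<L\le M$ and $\alpha\in(0,1)$. The parameter set is

$$\Theta=\{(\beta_0,m):\ |\beta_0|\le M,\ \sup|m|\le M,\ \operatorname{Lip}(m)\le L\}.$$

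**(A1)** *Dependence.* The sequence $(X_i,W_i)$ is strictly stationary, with $\beta(k)\le B_0\rho^k$ for some $B_0<\infty$ and $\rho<1$.

**(A2)** *Gaussian curves.* The law $\mu$ is centered Gaussian with covariance $\Sigma$, eigenvalues $\lambda_1\ge\lambda_2\ge\cdots>0$ and eigenfunctions $\phi_k$. For some integer $c_0\ge2$ and all large $k$,
$$\lambda_{c_0k}\le\lambda_k/2,\qquad\lambda_k\ge\exp(-k^{c_0}).$$

**(A3)** *Scalar covariates.* The dimension $p$ is fixed and $|X|\le M$. The map $g_X(w)=\mathbb E[X\mid W=w]$ is $M$-Lipschitz, and $\mathbb E\operatorname{Cov}(X\mid W)$ is positive definite. The case $p=0$ is allowed.

**(A4)** *Errors.* The $\varepsilon_i$ are i.i.d., independent of the covariate sequence, and have finite variance. Their density $f$ is symmetric, has three bounded derivatives, and satisfies $f'<0$ on $(0,\infty)$. The Kullback–Leibler divergence obeys $\mathrm{KL}(f(\cdot-u)\,\|\,f)\le Cu^2$ for small $u$.

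Condition (A2) holds if $\lambda_k\asymp k^{-\tau}$ with $\tau>1$, or if $\lambda_k=\exp(-\tau k^\omega)$ with $\tau,\omega>0$. Repeated eigenvalues are allowed. Normal errors satisfy (A4). We define $z$ by $\mathbb P(|\varepsilon|\le z)=1-\alpha$.

### 2.3. Rate Notation

The following definitions apply to any finite or summable positive sequence $\lambda$. For $t>0$ put $\theta_k=t/\lambda_k$, and let $N_k>0$ be the unique solution of

$$\log(1+1/N_k)=\theta_k(2N_k+1).\tag{4}$$

Set

$$\kappa_k=\theta_kN_k(N_k+1),\qquad d(t)=\sum_k\kappa_k,\qquad\Lambda(t)=d(t)/t.$$

We call $d(t)$ the effective dimension. From (4) and the bounds $\frac1{N+1}\le\log(1+\frac1N)\le\frac12(\frac1N+\frac1{N+1})$ we obtain

$$\kappa_k\le\tfrac12,\qquad N_k^2\le\frac1{2\theta_k}\le(N_k+1)^2,\qquad s(N_k)-\kappa_k=\log(N_k+1)+\theta_kN_k^2.\tag{5}$$

We also have $\kappa_k\ge\frac12N_k\log(1+1/N_k)$ and $N_k\le(e^{\theta_k}-1)^{-1}$. Hence, with universal constants,

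$$\kappa_k\ge c\ \text{ if }\theta_k\le1,\qquad\kappa_k\le C\theta_ke^{-\theta_k}\ \text{ if }\theta_k\ge1,\qquad\kappa_k\le s(N_k)\le C\kappa_k\log(e+1/\theta_k).\tag{6}$$

All these series therefore converge, and $\Lambda(t)$ decreases continuously from $\infty$ to $0$. By (4), $N_k$ maximizes the concave function $s(N)-\theta_kN(N+1)$. It follows that

$$S(\Lambda(t))=\sum_ks(N_k),\qquad S(\Lambda)\le S(\Lambda(t))+t\{\Lambda-\Lambda(t)\}\quad\text{for all }\Lambda>0.\tag{7}$$

In particular, $S$ is continuous and increasing, and (3) has a unique solution. Finally, let $Q_n=\lfloor\exp\{(\log\log n)^2\}\rfloor$ and $A=2(M+2M^2)$.

## 3. Estimation and Conformal Prediction Procedure

### 3.1. The Approximation Space

Let $\nu=N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_q))$ on $\mathbb R^q$, and write $\xi_k=x_k/\sqrt{\lambda_k}$. Given $t>0$ and $0<\eta<1/3$, compute $N_k$, $\kappa_k$ and $d$ from these $q$ eigenvalues. Put

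$$U(x)=\sum_{k\le q}\kappa_k(\xi_k^2-1),\qquad U_\eta=(U-\eta d)_+.$$

For each $J\ge1$, fix a map $\pi_J:\mathbb R\to\mathbb R$ with at most $J$ values such that $\|\xi-\pi_J(\xi)\|_{L^4}\le C/J$ for standard normal $\xi$. Such maps exist by [17, Theorem 6.2]. Let $J_k=\lfloor N_k+1\rfloor$ and $\pi(x)=(\sqrt{\lambda_k}\,\pi_{J_k}(\xi_k))_{k\le q}$. Let $V_0$ be the space of functions of $\pi(x)$.

On the Gaussian Sobolev space $H^1(\nu)$, consider the quadratic form

$$\mathfrak a(g)=t\int|\nabla g|^2d\nu+\min_{v\in V_0}\int U_\eta\,(g-v)^2d\nu.$$

Multiplication by $|x|$ is bounded from $H^1(\nu)$ to $L^2(\nu)$, and $H^1(\nu)$ embeds compactly in $L^2(\nu)$. Thus $\mathfrak a$ is closed and nonnegative, with discrete spectrum. Let $V(\lambda,t,\eta)$ be the span of its eigenfunctions with eigenvalue at most $(1-3\eta)d$.

### 3.2. The Smoother

The smoother takes $2n$ pairs $(W_i,Y_i)$ and proceeds as follows.

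1. Compute the eigenpairs $(\widehat\lambda_k,\widehat\phi_k)$ of $\widehat\Sigma=n^{-1}\sum_{i\le n}W_i\otimes W_i$. Let $q$ be the largest $k\le Q_n$ with $\widehat\lambda_k\ge n^{-1/10}$, and return zero if there is none. Put $Pw=(\langle w,\widehat\phi_k\rangle)_{k\le q}$, $\widehat\lambda=(\widehat\lambda_k)_{k\le q}$ and $\widehat\nu=N(0,\operatorname{diag}\widehat\lambda)$.
2. Solve (3) for the sequence $\widehat\lambda$, obtaining $\widehat\Lambda$, $\widehat t$ and $\widehat d$. Let $\eta=\min(1/4,\widehat d^{-1/3})$. Take a basis $(\psi_j)$ of $V=V(\widehat\lambda,\widehat t,\eta)$ that is orthonormal in $L^2(\widehat\nu)$.
3. With $B=\{x:\sum_kx_k^2/\widehat\lambda_k\le n^{1/10}\}$, form
$$\widetilde g=\sum_j\Big\{\frac1n\sum_{i=n+1}^{2n}Y_i\,(\psi_j1_B)(PW_i)\Big\}\psi_j.$$
4. Project $\widetilde g$ in $L^2(\widehat\nu)$ onto the closed convex set of $A$-Lipschitz functions bounded by $A$. The output $\widehat g$ is this projection composed with $P$.

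### 3.3. Algorithm

**Algorithm 1** (inputs: the sample, $M$ and $\alpha$).

*Step 1.* Let $b_n=\lceil(\log n)^2\rceil$ and $n_0=\lfloor n/(6b_n)\rfloor$. Keep the indices $n+1-jb_n$ for $1\le j\le6n_0$. Divide them into blocks $\mathcal I_1,\dots,\mathcal I_4$ of sizes $2n_0,n_0,2n_0,n_0$.

*Step 2.* On $\mathcal I_1$, smooth $Y$ and each coordinate of $X$, obtaining $\widehat g_Y$ and $\widehat g_X$.

*Step 3.* Put $\widetilde Y_i=Y_i-\widehat g_Y(W_i)$ and $\widetilde X_i=X_i-\widehat g_X(W_i)$. Let $\widehat\beta$ minimize $\sum_{i\in\mathcal I_2}(\widetilde Y_i-\widetilde X_i^\top b)^2$ over $|b|\le M$.

*Step 4.* On $\mathcal I_3$, smooth $Y-X^\top\widehat\beta$, obtaining $\widehat m$. Put $\widehat y(x,w)=x^\top\widehat\beta+\widehat m(w)$.

*Step 5.* Let $\widehat z$ be the $\lceil(1-\alpha)(n_0+1)\rceil$-th smallest of the residuals $|Y_i-\widehat y(X_i,W_i)|$, $i\in\mathcal I_4$, or $\infty$ if this rank exceeds $n_0$. Return the interval $\widehat C_n=\widehat y(X_{n+1},W_{n+1})\pm\widehat z$.

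## 4. Main Theoretical Results

### 4.1. Exact Minimax Risk

**Theorem 1.** *Under (A1)–(A4),*

$$\inf_{\widetilde m}\ \sup_\Theta\ \mathbb E\|\widetilde m-m\|_\mu^2=(1+o(1))\,L^2r_n,$$

*where the infimum is over all estimators. The estimator $\widehat m$ of Algorithm 1 attains this value. The lower bound holds even if $\beta_0$, $f$ and the law of the covariates are known.*

The leading term involves neither the noise level nor the mixing rate.

### 4.2. Exact Minimax Length

**Theorem 2.** *Assume (A1)–(A4).*

*(a) If prediction sets $C_n$ satisfy $\inf_\Theta\mathbb P(Y_{n+1}\in C_n)\ge1-\alpha-o(r_n)$, then*

$$\sup_\Theta\mathbb E|C_n|\ge2z+(1-o(1))\frac{|f'(z)|}{f(z)}L^2r_n.$$

*(b) The interval $\widehat C_n$ has coverage at least $1-\alpha-n\beta(b_n)$, where $n\beta(b_n)$ vanishes faster than any power of $n$. Moreover,*

$$\sup_\Theta\mathbb E|\widehat C_n|=2z+(1+o(1))\frac{|f'(z)|}{f(z)}L^2r_n.$$

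For $N(0,\sigma^2)$ errors, $|f'(z)|/f(z)=z_{1-\alpha/2}/\sigma$, where $z_{1-\alpha/2}$ is the standard normal quantile.

### 4.3. Auxiliary Lemmas

**Lemma 1** (Spectrum). *Assume (A2), and let $K_n=\lfloor(\log n)^{1/(2c_0)}\rfloor$.*

*(a) As $t\downarrow0$, $d(t)\to\infty$ and $\sum_k\kappa_k\theta_k=O(d(t))$.*

*(b) Let $\lambda'$ be a nonincreasing positive sequence, finite or summable, with $\lambda_1'\le2\lambda_1$ and $\lambda'_{K_n}\ge\lambda_{K_n}/2$. For large $n$, uniformly in $\lambda'$, the effective dimension at the solution of (3) for $\lambda'$ is at least $cK_n$.*

*(c) We have $r_n\to0$, $r_n=n^{-o(1)}$, $r_{n_0}\sim r_n$ and $\lambda_{Q_n}=o(r_n)$.*

**Lemma 2** (Approximation). *In the setting of Section 3.1, let $\Lambda=d/t$ and $V=V(\lambda,t,\eta)$, and let $\Pi_V$ be the orthogonal projection onto $V$. Then $\dim V\le2e^{S(\Lambda)-2\eta d}$. With a universal $C$, every 1-Lipschitz $g$ satisfies*

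$$\|g-\Pi_Vg\|_\nu^2\le\frac{1+Cq\eta^{-1}e^{-\eta^2d/8}}{(1-3\eta)\Lambda}.$$

**Lemma 3** (Smoother). *Assume (A2), and apply the smoother to $2n$ i.i.d. pairs with $\mathbb E[Y^2\mid W]\le C$. Suppose that $g(w)=\mathbb E[Y\mid W=w]$ is bounded by $A/2$ and has Lipschitz constant $L_g\le A/2$. Then, uniformly over such laws,*

$$\mathbb E\|\widehat g-g\|_\mu^2\le(L_g^2+o(1))r_n,\qquad\mathbb E\|\widehat g-g\|_\mu^4=o(r_n).$$

**Lemma 4** (Least favorable prior). *Assume (A2) and (A4), and fix $\delta\in(0,1)$. There are a constant $T$ and random $L$-Lipschitz functions $m_n$, independent of the covariates and errors, with $\sup|m_n|\le LT\sqrt{r_n}$ and the following property. If the data follow (1) with $(\beta_0,m)=(0,m_n)$, then for large $n$ every estimator satisfies*

$$\mathbb E\|\widetilde m-m_n\|_\mu^2\ge(1-\delta)^5L^2r_n.$$

### 4.4. Explicit Rates and the FPC Dimension

**Corollary 1.** *(a) If $\lambda_k\sim c_\lambda k^{-\tau}$ with $\tau>1$, then*

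$$r_n\sim\frac{c_\lambda(\tau+1)I_\tau^\tau}{(\log n)^{\tau+1}},\qquad I_\tau=\int_0^\infty\frac{u\,(2u\tanh u)^{1/\tau}}{\sinh^2u}\,du.$$

*(b) If $\lambda_k=e^{-\tau k}$ with $\tau>0$, then*

$$r_n\sim\tfrac12e^{2+3\tau/2}\sqrt{\frac{\tau}{\log n}}\;e^{-2\sqrt{\tau\log n}}.$$

Brownian motion in $L^2[0,1]$ has $\tau=2$ and $c_\lambda=\pi^{-2}$. Quadrature gives $I_2\approx1.991$, so $c_B=3I_2^2/\pi^2\approx1.205$.

**Corollary 2.** *Assume (A1)–(A4) and $\lambda_k\sim c_\lambda k^{-\tau}$, and let $q_n\to\infty$. If $\widetilde m(w)$ depends on $w$ only through $\langle w,\phi_k\rangle$, $k\le q_n$, then its maximal risk is at least $c(\log n)^{\tau+1}q_n^{-\tau}$ times the minimax risk.*

The fixed dimension conditions $h\to0$ and $nh^q\to\infty$ on a bandwidth $h$, if kept as $q$ grows, force $q=o(\log n)$. A kernel rule tuned in this way loses a factor of larger order than $\log n$.

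## 5. Proofs

We use three standard Gaussian inequalities [18,19]. Let $W$ be Gaussian with largest covariance eigenvalue $\lambda_1$, and let $\Phi$ be the standard normal distribution function.

- *Poincaré:* $\operatorname{Var}g(W)\le\lambda_1\operatorname{Lip}(g)^2$.
- *Isoperimetry:* the closed $\varrho$-neighborhood of a set of mass $\Phi(a)$ has mass at least $\Phi(a+\varrho/\sqrt{\lambda_1})$.
- *Sudakov–Fernique:* of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum.

### 5.1. Proof of Lemma 1

(a) Let $K=\#\{k:\lambda_k\ge t\}$. Then $K\to\infty$, and $d\ge cK$ by (6). For small $t$, (A2) gives

$$\lambda_k<2^{-j}t\quad\text{whenever }k\ge c_0^j(K+1).\tag{8}$$

Thus at most $c_0^{j+1}(K+1)$ of the $\theta_k$ lie in $(2^j,2^{j+1}]$. By (5) and (6),

$$\sum_k\kappa_k\theta_k\le K+C(K+1)\sum_{j\ge0}(4c_0)^{j+1}e^{-2^j}\le Cd.$$

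(b) Let $t$ correspond to the solution of (3) for $\lambda'$. If $t\le\lambda'_{K_n}$, then $d\ge cK_n$ by (6). Otherwise (A2) gives $\log(1/t)\le C\sqrt{\log n}$, and (6) yields

$$\log n=S(d/t)+\log(d/t)\le C(d+1)\sqrt{\log n}.$$

Hence $d\ge c\sqrt{\log n}\ge cK_n$.

(c) Since $S$ is finite, $\Lambda_n\to\infty$. Taking the first $j$ variables in (2) of order $\sqrt\Lambda$ gives $S(\Lambda)\ge\frac j2\log\Lambda-C_j$ for each $j$. Hence $\Lambda_n=n^{o(1)}$.

Write $\Lambda_n=\Lambda(t)$ and $d=d(t)$. By (7) and (3),

$$d\,(1-\Lambda_{n_0}/\Lambda_n)\le S(\Lambda_n)-S(\Lambda_{n_0})\le\log(n/n_0)=O(\log\log n).$$

Part (b) now gives $r_{n_0}\sim r_n$.

Finally, $cK\le d\le S(\Lambda_n)\le\log n$. So (8) applies to $k=Q_n$ with $j\ge c(\log\log n)^2$, while $r_n=t/d\ge t/\log n$. Therefore $\lambda_{Q_n}=o(r_n)$. ∎

### 5.2. Proof of Lemma 2

*Step 1: an explicit spectrum.* Consider the form

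$$\mathfrak b(g)=t\int|\nabla g|^2d\nu+\int Ug^2d\nu=\sum_k\theta_k\int\big\{(\partial_{\xi_k}g)^2+N_k(N_k+1)(\xi_k^2-1)g^2\big\}\,d\nu.$$

Multiply $g$ by the square root of the standard normal density. The $k$-th integral becomes the form of the harmonic oscillator

$$-\partial_\xi^2+(N_k+\tfrac12)^2\xi^2-\tfrac12-N_k(N_k+1),$$

whose eigenvalues are $(2N_k+1)j-N_k^2$ for $j=0,1,\dots$. By (4), $e^{-\theta_k(2N_k+1)}=N_k/(N_k+1)$. Summing geometric series and using (5), the eigenvalues $\ell$ of $\mathfrak b$ satisfy

$$\sum_\ell e^{-\ell}=\prod_k(N_k+1)e^{\theta_kN_k^2}=e^{S(\Lambda)-d}.\tag{9}$$

At most $e^{S(\Lambda)-2\eta d}$ of them are therefore less than or equal to $(1-2\eta)d$.

*Step 2: dimension.* Let $V'$ consist of those $g\in V$ with $\int U_\eta\,gv\,d\nu=0$ for all $v\in V_0$. For such $g$, the minimum defining $\mathfrak a(g)$ is attained at $v=0$. Since $U\le U_\eta+\eta d$,

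$$\mathfrak b(g)\le\mathfrak a(g)+\eta d\|g\|_\nu^2\le(1-2\eta)d\,\|g\|_\nu^2\qquad(g\in V').$$

The min–max principle gives $\dim V'\le e^{S(\Lambda)-2\eta d}$. The codimension of $V'$ in $V$ is at most

$$\dim V_0\le\prod_k(N_k+1)\le e^{S(\Lambda)-d}.$$

This proves the first claim.

*Step 3: approximation.* For $0\le a\le1/4$ we have $\mathbb Ee^{a(\xi^2-1)}\le e^{2a^2}$. Since $\kappa_k\le1/2$, it follows that $\int e^{\eta U/2}d\nu\le e^{\eta^2d/4}$. Together with $y_+^2\le8\eta^{-2}e^{\eta y/2}$, this gives

$$\|U_\eta\|_\nu^2\le8\eta^{-2}e^{-\eta^2d/4}.$$

By (5), $\lambda_k/J_k^2\le8t$. Hence $|x-\pi(x)|^2$ has $L^2(\nu)$ norm at most $Cqt$. For 1-Lipschitz $g$, choose $v=g\circ\pi$ and apply the Cauchy–Schwarz inequality:

$$\mathfrak a(g)\le t\big(1+Cq\eta^{-1}e^{-\eta^2d/8}\big).$$

Because $\mathfrak a$ is nonnegative, its spectral decomposition gives $(1-3\eta)d\,\|g-\Pi_Vg\|_\nu^2\le\mathfrak a(g)$. ∎

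### 5.3. Proof of Lemma 3

Since $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le C/n$, the event $\|\widehat\Sigma-\Sigma\|_{\rm op}\le n^{-1/3}$ fails with probability $O(n^{-1/3})=o(r_n)$. The loss is bounded, so we may condition on a value of $\widehat\Sigma$ in this event. Put $\gamma=n^{-7/30}$.

*Step 1: eigenvalues.* Weyl's inequality gives $|\widehat\lambda_k-\lambda_k|\le n^{-1/3}$ for all $k$, which is at most $\gamma\widehat\lambda_k$ for $k\le q$. Any sequence feasible in (2) for $(\widehat\lambda,(1-\gamma)\Lambda)$ is thus feasible for $(\lambda,\Lambda)$. Hence $\widehat\Lambda\ge(1-\gamma)\Lambda_n$.

For large $n$, (A2) gives $q\ge K_n$, and Lemma 1(b) gives $\widehat d\ge cK_n$. Consequently $\eta\to0$, $\eta\widehat d\to\infty$ and $Q_n\eta^{-1}e^{-\eta^2\widehat d/8}\to0$. By Lemma 2,

$$\frac{\dim V}n=o(r_n),\qquad\|u-\Pi_Vu\|^2_{\widehat\nu}\le(1+o(1))\operatorname{Lip}(u)^2r_n\tag{10}$$

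for every Lipschitz function $u$ on $\mathbb R^q$.

*Step 2: discarded directions.* Identify $P$ with the orthogonal projection onto the span of $\widehat\phi_1,\dots,\widehat\phi_q$. Gaussian regression gives $W=PW+\Gamma PW+W'$, with $W'$ independent of $PW$. Since $(I-P)\widehat\Sigma P=0$, we have $\|\Gamma\|_{\rm op}\le2\gamma$. Also, by Lemma 1(c),

$$\|\operatorname{Cov}W'\|_{\rm op}\le\widehat\lambda_{q+1}+n^{-1/3}\le\lambda_{Q_n}+3n^{-1/10}=o(r_n).$$

Thus $\bar g(x)=\mathbb E[g(W)\mid PW=x]$ is $(1+2\gamma)L_g$-Lipschitz, and the Poincaré inequality gives $\|g-\bar g\circ P\|_\mu^2=o(r_n)$.

*Step 3: the law of the scores.* Let $h$ be the density of $PW$ with respect to $\widehat\nu$. After standardization by $\widehat\lambda$, the covariance of $PW$ is within $\gamma$ of the identity in operator norm. Hence on $B$,

$$|\log h|\le C\gamma(q+n^{1/10})\le Cn^{-2/15}.$$

By Markov's inequality, both laws give $B^c$ mass at most $Cqn^{-1/10}$. Therefore $\|h1_B-1\|^2_{\widehat\nu}$ and the total variation distance between the two laws are both $O(n^{-1/11})=o(r_n)$.

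*Step 4: risk.* The mean of $\widetilde g$ is $\Pi_V(h1_B\bar g)$. Since $h\le2$ on $B$, the variable $\zeta=\|\widetilde g-\mathbb E\widetilde g\|_{\widehat\nu}$ satisfies $\mathbb E\zeta^2\le C\dim V/n=o(r_n)$. By (10) and Step 3,

$$\|\widetilde g-\bar g\|_{\widehat\nu}\le(L_g+o(1))\sqrt{r_n}+\zeta.$$

The function $\bar g$ lies in the convex set used in the final projection, so that projection does not increase this distance. After it, all functions are bounded by $A$. Replacing $\widehat\nu$ by the law of $PW$ then changes the squared distance by $o(r_n)$. With Step 2,

$$\|\widehat g-g\|_\mu\le(L_g+o(1))\sqrt{r_n}+\min(\zeta,2A).$$

Both claims follow. ∎

### 5.4. Proof of Lemma 4

Choose $t$ so that $\Lambda:=\Lambda(t)=(1+\delta)\Lambda_n$, and let $d=d(t)$. Then $d\to\infty$, and (7) gives

$$S(\Lambda)-S(\Lambda_n)\ge\frac{\delta}{1+\delta}\,d.\tag{11}$$

Take $q$ so large that $\sum_{k>q}s(N_k)\le1$. We work with the population scores $x_k=\langle w,\phi_k\rangle$, $k\le q$. Fix $T$ with $\|(|\xi|-T)_+\|_{L^2}\le\delta/2$ for standard normal $\xi$.

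*Step 1: a Gaussian field.* Let $D=\operatorname{diag}(\sqrt{\kappa_k})_{k\le q}$. For $j\ge0$, let $Z_j$ be independent tensors of order $j$ with i.i.d. standard normal entries. Put

$$G(x)=e^{-|u|^2/2}\sum_{j\ge0}\frac{\langle Z_j,u^{\otimes j}\rangle}{\sqrt{j!}},\qquad u=Dx/\sqrt t.$$

This field is stationary, with unit variance. In the standardized coordinates its covariance is

$$\prod_{k\le q}\exp\{-N_k(N_k+1)(\xi_k-\xi_k')^2/2\}.\tag{12}$$

*Step 2: its local slope.* Let $H_j=\sup_{|v|\le1}|\langle Z_j,(Dv)^{\otimes j}\rangle|$. In the unit ball, $|u^{\otimes j}-u'^{\otimes j}|\le j|u-u'|$. The Sudakov–Fernique comparison with $j\langle Z_1,Dv\rangle$ therefore gives $\mathbb EH_j\le2j\sqrt d$ for $j\ge1$.

Suppose $0<|x|\le2T/\sqrt\Lambda$. Then $|x|/\sqrt t\le2T/\sqrt d\le1$ for large $n$, and

$$\frac{|G(x)-G(0)|}{\sqrt\Lambda\,|x|}\le\frac{|DZ_1|}{\sqrt d}+\frac{2T}{d}\Big(|Z_0|+\sum_{j\ge2}\frac{H_j}{\sqrt{j!}}\Big).$$

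The square of the first term has mean at most $1$ and variance at most $1/d$. The second term has mean $O(T/\sqrt d)$. By stationarity, for each $x$, the event

$$|G(y)-G(x)|\le(1+\delta)\sqrt\Lambda\,|y-x|\quad\text{for all }y\text{ with }|y-x|\le2T/\sqrt\Lambda\tag{13}$$

has the same probability, and this probability tends to one.

*Step 3: a Lipschitz modification.* Let $G_T$ be $G$ clipped to $[-T,T]$. Define

$$F(x)=\inf_y\big\{G_T(y)+(1+\delta)\sqrt\Lambda\,|x-y|\big\},\qquad m_n=\frac{LF}{(1+\delta)\sqrt\Lambda}.$$

Then $|F|\le T$, so $m_n$ is $L$-Lipschitz and bounded by $LT\sqrt{r_n}$. Points $y$ farther than $2T/\sqrt\Lambda$ from $x$ cannot bring the infimum below $G_T(x)$. On the event (13), nearer points cannot either, so $F(x)=G_T(x)$. By Fubini's theorem,

$$(\mathbb E\|F-G\|_\mu^2)^{1/2}\le\delta/2+o(1).\tag{14}$$

*Step 4: the spectrum of the field.* Under the standard normal law, the kernel $\exp\{-N(N+1)(\xi-\xi')^2/2\}$ has eigenvalues $N^j/(N+1)^{j+1}$, $j\ge0$ [20, Section 4.3.1]. By (12),

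$$G=\sum_{\mathbf j}\sqrt{p_{\mathbf j}}\,\chi_{\mathbf j}\,e_{\mathbf j}\quad\text{in }L^2(\mu).$$

Here the $e_{\mathbf j}$ are orthonormal, the $\chi_{\mathbf j}$ are i.i.d. standard normal, and $(p_{\mathbf j})$ is the product of geometric laws with means $N_k$.

Under this product law, $-\log p_{\mathbf j}$ has mean $\sum_{k\le q}s(N_k)\ge S(\Lambda)-1$. Its variance is

$$\sum_{k\le q}N_k(N_k+1)\log^2(1+1/N_k)\le\sum_k\kappa_k(3+9\theta_k)=O(d).$$

The inequality holds because $(2N_k+1)\log(1+1/N_k)$ is at most $3$ if $N_k\ge1$ and at most $9\theta_k$ otherwise. The last step is Lemma 1(a). Put $p_*=\exp\{-S(\Lambda)+d^{2/3}\}$. By Chebyshev's inequality, the eigenvalues exceeding $p_*$ have sum $O(d^{-1/3})$.

*Step 5: information.* Let $\mathcal D$ denote the data and $I$ mutual information. Condition on the covariates and compare the law of the responses with that of pure noise. By (A4) and (3),

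$$I(G;\mathcal D)\le\sum_{i\le n}\mathbb E\,\mathrm{KL}\big(f(\cdot-m_n(W_i))\,\|\,f\big)\le Cnr_n=Ce^{S(\Lambda_n)}.$$

Independence of the coefficients gives $\sum_{\mathbf j}I(\chi_{\mathbf j};\mathcal D)\le I(G;\mathcal D)$. The Gaussian rate distortion bound [21] states that $\mathbb E\operatorname{Var}(\chi_{\mathbf j}\mid\mathcal D)\ge e^{-2I(\chi_{\mathbf j};\mathcal D)}$. Hence $\operatorname{Var}\mathbb E[\chi_{\mathbf j}\mid\mathcal D]\le\min\{1,2I(\chi_{\mathbf j};\mathcal D)\}$. By (11),

$$\mathbb E\big\|\mathbb E[G\mid\mathcal D]\big\|_\mu^2\le O(d^{-1/3})+Cp_*e^{S(\Lambda_n)}\longrightarrow0.$$

Since $\mathbb E\|G\|_\mu^2=1$, every estimator of $G$ has mean squared error at least $1-o(1)$. By (14), for large $n$ every estimator of $F$ has mean squared error at least $(1-\delta)^2$. Multiplying by $L^2r_n(1+\delta)^{-3}$ completes the proof. ∎

### 5.5. Proof of Theorem 1

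For large $n$, the prior of Lemma 4 is carried by $\Theta$. Letting $\delta\downarrow0$ gives the lower bound.

For the upper bound, note that the retained observations and the test point are $b_n$ apart. Applying the definition of $\beta$ once for each point, as in [22], shows that their joint law is within $n\beta(b_n)$ of the product law in total variation. The loss is bounded, so we may treat them as i.i.d.

Let $g_Y=m+g_X^\top\beta_0$ and $u=(g_Y-\widehat g_Y)-(g_X-\widehat g_X)^\top\beta_0$. Then

$$\widetilde Y_i=\widetilde X_i^\top\beta_0+\varepsilon_i+u(W_i).$$

Conditionally on the first block,

$$\mathbb E\widetilde X\widetilde X^\top\succeq\mathbb E\operatorname{Cov}(X\mid W),\qquad\mathbb E\big[\widetilde X\{\varepsilon+u(W)\}\big]=\int(g_X-\widehat g_X)\,u\,d\mu.$$

Outside an event of probability $O(1/n_0)$, the empirical Gram matrix is thus bounded below by $cI$. Comparing the least squares criterion at $\widehat\beta$ and $\beta_0$ then gives

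$$|\widehat\beta-\beta_0|\le C\Big|\frac1{n_0}\sum_{i\in\mathcal I_2}\widetilde X_i\{\varepsilon_i+u(W_i)\}\Big|.$$

By Lemmas 3 and 1(c),

$$\mathbb E|\widehat\beta-\beta_0|^2\le C\big(\mathbb E\|g_X-\widehat g_X\|_\mu^4+\mathbb E\|u\|_\mu^4+n_0^{-1}\big)=o(r_n).\tag{15}$$

Given $\widehat\beta$, the responses in Step 4 of Algorithm 1 have regression function $m+g_X^\top(\beta_0-\widehat\beta)$. This function is uniformly within $M|\widehat\beta-\beta_0|$ of $m$, and its Lipschitz constant is at most $L+M|\widehat\beta-\beta_0|$. Lemma 3, (15) and $r_{n_0}\sim r_n$ give, uniformly on $\Theta$,

$$\mathbb E\|\widehat m-m\|_\mu^2\le(L^2+o(1))r_n,\qquad\mathbb E\|\widehat m-m\|_\mu^4=o(r_n).\tag{16}$$

∎

### 5.6. Proof of Theorem 2

*Part (a).* Use the prior of Lemma 4. Let $\mathcal D^+$ consist of the data and the test covariates, and put $v=\operatorname{Var}\{m_n(W_{n+1})\mid\mathcal D^+\}$. We first show that

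$$\liminf_n\ \mathbb Ev/r_n\ge(1-\delta)^5L^2.\tag{17}$$

Fix an integer $b$, and replace the last $b$ responses by their errors $\varepsilon_i$. By (A4) and Pinsker's inequality, the joint law of $(G,\mathcal D^+)$ changes by $O(\sqrt{br_n})$ in total variation. The ratio $\mathbb Ev/r_n$ is the least mean squared error for predicting a variable bounded by $LT$, so it changes by $o(1)$.

In the modified experiment, the best predictor is $\bar m(W_{n+1})$, where $\bar m$ is the posterior mean given the first $n-b$ observations. The curve $W_{n+1}$ is within $\beta(b)$ of being independent of these observations and $G$. Therefore

$$\mathbb Ev/r_n\ge\mathbb E\|\bar m-m_n\|_\mu^2/r_n-4L^2T^2\beta(b)-o(1).$$

Apply Lemma 4 and let $b\to\infty$ to obtain (17).

Given $\mathcal D^+$, the centered response is the sum of $\varepsilon_{n+1}$ and an independent centered variable that has variance $v$ and is bounded by $2LT\sqrt{r_n}$. By Taylor's formula its density is, uniformly on $\mathbb R$,

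$$f_*=f+\tfrac12vf''+O(v\sqrt{r_n}).$$

The signs of $f_*-f(z)$ and $f-f(z)$ can differ only where $|f-f(z)|\le Cv$. By (A4), that set has measure $O(v)$. Consequently

$$\int\{f_*-f(z)\}_+=\int_{-z}^z\{f_*-f(z)\}+O(v^2)=1-\alpha-2zf(z)-v|f'(z)|+O(v\sqrt{r_n}).$$

For any Borel set $E$, the quantity $\int_Ef_*-f(z)|E|$ is at most the left side. Apply this to the translate of $C_n$ and take expectations, including over the prior:

$$f(z)\big(\mathbb E|C_n|-2z\big)\ge\mathbb P(Y_{n+1}\in C_n)-(1-\alpha)+\big(|f'(z)|-o(1)\big)\mathbb Ev.$$

The coverage assumption and (17) prove (a), since $\delta$ is arbitrary.

*Part (b).* For i.i.d. data, the calibration and test residuals are exchangeable, so coverage is at least $1-\alpha$. The comparison in Section 5.5 gives the stated coverage. For large $n$ we have $\widehat z\le C+\max_i|\varepsilon_i|$, which has second moment $O(n)$. The comparison therefore changes $\mathbb E\widehat z$ by $o(r_n)$, and we may again assume i.i.d. data.

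Let $\Delta=X^\top(\widehat\beta-\beta_0)+(\widehat m-m)(W)$ at a new point. This variable is bounded by a constant. Let $R_j$ be its $j$-th absolute moment given the first three blocks. We claim that

$$\mathbb ER_2\le(L^2+o(1))r_n,\qquad\mathbb ER_2^2=o(r_n),\qquad\mathbb ER_3=o(r_n).\tag{18}$$

The first two bounds follow from (15) and (16). For the third, fix $a>0$ and put $u=\widehat m-m$, which is $2A$-Lipschitz. If $\|u\|_\mu<a/2$, isoperimetry and Markov's inequality give

$$\mu(|u|>a)\le\Phi\Big\{\Phi^{-1}\Big(\frac{4\|u\|_\mu^2}{a^2}\Big)-\frac a{4A\sqrt{\lambda_1}}\Big\}.$$

The right side is $o(\|u\|_\mu^2)$ as $\|u\|_\mu\to0$. Hence there is $a'>0$ such that $\int|u|^3d\mu\le2a\|u\|_\mu^2$ whenever $\|u\|_\mu\le a'$. By (16), $\mathbb P(\|u\|_\mu>a')=o(r_n)$. Since $a$ is arbitrary, $\mathbb E\int|u|^3d\mu=o(r_n)$. With (15), this proves (18).

Let $\widehat F$ be the conditional distribution function of the residual $|\varepsilon-\Delta|$. It is continuous and strictly increasing on $[0,\infty)$. Symmetry of $f$ and Taylor's formula give

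$$\widehat F(y)\ge\mathbb P(|\varepsilon|\le y)+f'(y)R_2-CR_3.$$

Thus, for small fixed $a>0$ and $z\le y\le z+a$,

$$\widehat F(y)\ge1-\alpha+\{2f(z)-Ca\}(y-z)-\{|f'(z)|+Ca\}R_2-CR_3.$$

The variable $\widehat F(\widehat z)$ is a uniform order statistic. By Hoeffding's inequality, it exceeds $1-\alpha+n_0^{-1/3}$ with probability at most $\exp(-cn_0^{1/3})$. Outside this event and the event $R_2>a^2$,

$$\widehat z\le z+\frac{\{|f'(z)|+Ca\}R_2+CR_3+n_0^{-1/3}}{2f(z)-Ca},\tag{19}$$

because the right side lies in $[z,z+a]$ for large $n$.

In all cases, $\widehat z$ is at most a constant plus the corresponding order statistic of the calibration errors $|\varepsilon_i|$. That statistic is independent of the first three blocks. Its square is at most $Cn_0^{-1}\sum_{i\in\mathcal I_4}\varepsilon_i^2$, so its second moment is bounded. Since $\mathbb P(R_2>a^2)=o(r_n)$, the two exceptional events contribute $o(r_n)$ to $\mathbb E\widehat z$.

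Take expectations in (19), use (18), and let $a\downarrow0$. This gives the upper bound on $\mathbb E|\widehat C_n|=2\mathbb E\widehat z$, and part (a) gives equality. ∎

### 5.7. Proofs of the Corollaries

*Corollary 1(a).* Regard $s(N_k)$ and $\kappa_k$ as functions $\bar s(\theta_k)$ and $\bar\kappa(\theta_k)$. Put $K=(c_\lambda/t)^{1/\tau}$. By (6) and dominated convergence, as $t\downarrow0$,

$$S(\Lambda(t))\sim K\int_0^\infty\bar s(x^\tau)\,dx,\qquad d(t)\sim K\int_0^\infty\bar\kappa(x^\tau)\,dx.$$

By Fubini's theorem, the first integral is $\int_0^\infty\theta(N)^{1/\tau}s'(N)\,dN$, where $\theta(N)$ is defined by (4). The substitution $N=(e^{2u}-1)^{-1}$ gives $\theta=2u\tanh u$ and turns it into $I_\tau$.

The function $\bar s-\bar\kappa=\max_N\{s(N)-\theta N(N+1)\}$ has derivative $-\bar\kappa(\theta)/\theta$. Integration by parts gives $\int(\bar s-\bar\kappa)(x^\tau)\,dx=\tau\int\bar\kappa(x^\tau)\,dx$, so the second integral is $I_\tau/(\tau+1)$.

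Since $\log\Lambda(t)=O(\log K)$, equation (3) gives $K\sim(\log n)/I_\tau$ and $d\sim(\log n)/(\tau+1)$. Now use $r_n=t/d$.

*Corollary 1(b).* Expanding (4) as $\theta\to0$ gives

$$\bar s(\theta)=\tfrac12\log\frac{e^2}{2\theta}+O(\theta),\qquad\bar\kappa(\theta)=\tfrac12+O(\theta).$$

Both functions are $O(1/\theta)$ as $\theta\to\infty$. The $\theta_k$ form a geometric sequence, so these remainders have bounded sums. With $\ell=\log\{e^2/(2t)\}$,

$$S=\tfrac12\sum_{k\ge1}(\ell-\tau k)_++O(1)=\frac{\ell^2}{4\tau}-\frac\ell4+O(1),\qquad d=\frac\ell{2\tau}+O(1).$$

Also $\log\Lambda=\ell+O(\log\ell)$. Equation (3) gives $\ell=2\sqrt{\tau\log n}-3\tau/2+o(1)$, and the formula follows from $r_n=t/d$.

*Corollary 2.* Let $m(w)$ be $L\langle w,\phi_{q_n+1}\rangle$ clipped to $[-M,M]$. It is centered and independent of the first $q_n$ scores. Hence

$$\|\widetilde m-m\|_\mu^2\ge\|m\|_\mu^2\sim L^2\lambda_{q_n+1}.$$

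Compare this with Theorem 1 and Corollary 1(a). ∎

## 6. Discussion

### 6.1. Why the Two Bounds Meet

Embedding the Lipschitz class in a Gaussian Sobolev ellipsoid, as in [10], corresponds to dropping $U$ from the form $\mathfrak b$. The constraint in (2) then becomes $\sum_kN_k/\lambda_k\le\Lambda$, and the same calculation gives about $3.67$ for Brownian curves in place of $1.205$. The ellipsoid contains many functions that concentrate on curves with atypically large scores. Lipschitz functions cannot do so, and the potential $U$ removes those directions from the count.

Nothing further is lost. After normalization, the terms of the sum (9) are exactly the eigenvalues of the covariance (12). The gradient norm of the corresponding field concentrates as the effective dimension grows. A bound on its mean square slope can therefore be turned into a Lipschitz bound with the same leading constant.

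### 6.2. Relation to Earlier Methods

Pairing a linear estimator with a Gaussian prior is Pinsker's strategy [14]. The function $s$ is the entropy of a thermal oscillator, and the form of (2) was suggested by entropy maximization for quantum Gaussian states [23]. The second-order effect of estimation error on conformal length appears in [7], and Step 3 of Algorithm 1 is the usual profiling step [1]. Estimated projections are analyzed in [24] for fixed dimension and separated eigenvalues. Lemma 3 needs no separation because it never compares estimated and true eigenfunctions.

### 6.3. Limitations

The constant is proved only for Gaussian curves and Lipschitz operators. Our errors are homoskedastic and independent, whereas [4] allows a varying conditional scale. The construction solves an eigenproblem in a growing number of variables, and we give no efficient algorithm for it. The remainders may vanish very slowly, so the formulas should not be read as numerical predictions at ordinary sample sizes. In particular, thinning is free only asymptotically.

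### 6.4. Future Work

It remains to find the constants for non-Gaussian scores, for Hölder exponents below one, and for studentized intervals under heteroskedasticity. It would also be useful to know whether ridge regression with the kernel (12) attains the minimax constant.

## 7. Conclusions

Under (A1)–(A4), the entropy problem (2)–(3) determines the exact leading term of the minimax risk for a Lipschitz functional component. It also determines the minimax excess length of a valid prediction set. A split conformal interval built on a growing number of empirical principal components attains both limits, and neither the unknown covariance nor geometric β-mixing changes the constants.
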